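# Square roots of moment kernels: existence in the plane and a sharp Laplacian multiplier in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment kernels describe the convolutions between tensor fields that commute with rotations and reflections, by formulas that do not depend on the dimension. A moment kernel followed by its own adjoint is a positive operator. We ask whether this construction is complete: is every compactly supported positive moment kernel the square of a compactly supported one? The answer depends on the dimension. In 2D a square root exists for features of every tensor rank, although its radius cannot be bounded in terms of the radius of the kernel. In every higher dimension, roots already fail to exist for matrix features. We then determine the exact cost of repairing both failures. For features of rank $r\ge1$, applying the negative Laplacian $r-1$ times turns every positive moment kernel into the square of a moment kernel of half the radius, in every dimension except three. In 3D the correct number is $2r-2$. Both numbers are sharp, even if the root may be any fixed amount larger.

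## 1 Introduction

Fang, Schlamowitz, Bennecke and Tward [1] parameterize $O(d)$-equivariant convolutions by radial functions, coordinates and Kronecker deltas. They use these *moment kernels* to build networks with scalar, vector and matrix channels in 2D and 3D. Some uses of such kernels also require positivity. Examples are covariances, quadratic regularizers, and the vector kernels of shape analysis [2]. The simplest way to enforce positivity is to apply a kernel $g$ and then its adjoint. It is natural to ask whether the completeness of moment kernels survives this step.

Without a support condition, one can take a square root at each frequency, and positive isotropic tensor kernels have a well-developed spectral theory [3]. With compact support, the answer is classical on the line. There a root of half the radius exists, for scalar functions [4] and for matrix functions [5]. In higher dimensions, Rudin [6] and Efimov [7] write a positive radial function as a countable sum of squares of half the radius. Ehm, Gneiting and Richards [8] determine when a single scalar square suffices. These are the closest results we know, and they concern channels on which rotations act trivially.

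A second line of work concerns sums of squares of polynomials. Positive matrix polynomials need not be squares [9]. A strictly positive form becomes a sum of squares after multiplication by a power of $|\xi|^2$ [10], but in general no single multiplier serves all nonnegative forms, even of a fixed degree [11]. Nonnegative scalar trigonometric polynomials in two variables are sums of squares [12], which is a discrete counterpart of our planar result.

Here, we decide for which dimensions and ranks compactly supported roots always exist. We also show that equivariance provides a uniform multiplier, independent of the kernel, its radius and the number of channels. The least power of the Laplacian that works is $r-1$ for $d\ne3$ and $2r-2$ for $d=3$.

## 2 Square roots of moment kernels

We define positivity and square roots in §2.1, state the two theorems in §2.2, and specialize to low ranks in §2.3. Throughout, $d\ge2$.

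### 2.1 Positive kernels and their roots

**Definitions.** Let $T_p=(\mathbb R^d)^{\otimes p}$, with the usual action of $O(d)$. A *feature space of rank $r$* is a finite orthogonal sum of spaces $T_p$ with $p\le r$, repetitions allowed. Thus $r$ is the rank of the features, and a kernel between them has up to $2r$ indices.

A *kernel* from $V$ to $W$ is a compactly supported distribution on $\mathbb R^d$ with values in the real linear maps $V\to W$. It has *radius $\rho$* if it is supported in $|x|\le\rho$. Kernels of radius $0$ are differential operators. Following [1], a *moment kernel* is a kernel satisfying

$$k(Rx)=R\,k(x)\,R^{-1}\qquad\text{for all }R\in O(d).$$

Its symbol $\hat k(\xi)=\int e^{-i\xi\cdot x}k(x)\,dx$ obeys the same law.

**Positivity.** A kernel $K$ from $V$ to $V$ is *positive* if $\hat K(\xi)$ is positive semidefinite for every real $\xi$. The adjoint of $g$ is $g^\dagger(x)=g(-x)^T$. A *square root* of $K$ is a kernel $g$, with any finite number of output channels, such that

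$$K=g^\dagger*g,\qquad\text{equivalently}\qquad \hat K(\xi)=\hat g(\xi)^*\hat g(\xi).$$

A root of a smooth kernel is smooth, because its symbol decreases rapidly.

### 2.2 Characterization of the squares

**Theorem 2.1 (Existence of square roots; proved in Appendices B–D).** *The following are equivalent.*

1. *Every positive moment kernel on a feature space of rank $r$ has a square root that is a moment kernel.*
2. *$d=2$ or $r\le1$.*

**Theorem 2.2 (Sharp Laplacian multiplier; proved in Appendices B and D).** *Let $r\ge1$, and put*

$$\nu(d,r)=\begin{cases}r-1,&d\ne3,\\ 2r-2,&d=3.\end{cases}$$

*Let $n\ge0$ be an integer.*

1. *If $n\ge\nu(d,r)$ and $K$ is a positive moment kernel of radius $2\rho\ge0$ on a feature space of rank $r$, then $(-\Delta)^nK$ has a square root that is a moment kernel of radius $\rho$.*
2. *If $n<\nu(d,r)$, then for all $\rho,\rho'>0$ there is a smooth positive moment kernel $K$ of radius $2\rho$ on $T_r$ such that $(-\Delta)^nK$ has no square root of radius $\rho'$.*

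The counterexamples in both theorems also exclude roots that are not equivariant. They even exclude approximation in operator norm by squares of a fixed radius.

For $\rho=0$, Theorem 2.2 is a statement about polynomials. If $M$ is the symbol of a positive equivariant differential operator of any order, then $|\xi|^{2\nu}M=L^*L$ for a matrix polynomial $L$. Appendix D shows that the exponent is sharp here too.

**Why the dimension matters.** An equivariant symbol is determined by its values on one axis, where it can be factored by one-variable theory. Rotating the factor to all other axes usually creates a singularity at zero frequency. We remove it by changing the output channels isometrically. In the plane, products of wave propagators achieve this at the price of a larger support. To keep the support, we use an isometry that depends only on the direction of $\xi$.

The cost is then governed by the least degree of a nonzero polynomial field of symmetric, traceless, rank-$r$ tensors orthogonal to $\xi$. For $d\ge4$ such a field exists in degree $r$, while for $d=3$ it needs degree $2r-1$. These degrees are familiar as the orders of the linearized higher-spin Weyl and Cotton tensors [13].

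### 2.3 Low-rank cases

| Highest feature rank | Roots exist, $d=2$ | Roots exist, $d\ge3$ | $\nu$ for $d\ne3$ | $\nu$ for $d=3$ |
|---|---|---|---|---|
| 1 (vectors) | always | always | 0 | 0 |
| 2 (matrices) | always | not always | 1 | 2 |
| 3 | always | not always | 2 | 4 |

**A positive energy with no root.** For a matrix field $X$, let $X_0$ be its traceless part and $S$ the symmetric part of $X_0$. The energy

$$\int|\nabla S|^2-2|\operatorname{div}S|^2+\frac{d-2}{d-1}\,|\operatorname{div}X_0|^2\tag{1}$$

is nonnegative. For $d\ge3$ it is not of the form $\|g*X\|_2^2$ with $g$ compactly supported (§D.2).

**Norm-preserving layers.** Suppose a moment kernel $k$ has operator norm at most one. A root $g$ of $I-k^\dagger*k$ supplies extra channels for which $f\mapsto(k*f,\,g*f)$ preserves the $L^2$ norm. By Theorem 2.1, such a completion exists in 2D for features of every rank.

## 3 Discussion

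**Summary.** Squares exhaust the positive moment kernels in the plane at every rank. In higher dimensions they stop doing so at matrices. A power of the Laplacian restores completeness with half the radius, and the power required in 3D is exactly twice that required in any other dimension.

**Limitations.** The results concern continuous kernels. We make no claim about kernels sampled on a grid, and we report no experiments. Our roots may have outputs of higher rank than their inputs, and we have not minimized the number of channels. If the radius of the root may depend on $K$, we have not determined the least power of the Laplacian for all $d\ge3$ and $r$. In 3D it lies between $r-1$ and $2r-2$ (§D.4).

**Broader impact.** Tying a layer to its adjoint is a convenient way to learn a positive operator. For matrix-valued volumes, this excludes some valid regularizers, such as (1), however many channels are used and however large the kernel is.

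## Appendix A. Reduction to one axis

In the appendices, feature spaces are complexified, and representations are finite-dimensional and unitary. A star denotes the Hermitian adjoint, a dot denotes the bilinear pairing, and $\omega$ is a real unit vector. Congruences between integers are modulo 2.

### A.1 Moving off the axis

Let $O(d-1)$ be the stabilizer of $e_1$. A linear map $X:V\to W$ between representations of $O(d)$ is *axial* if it commutes with $O(d-1)$. In that case

$$X[\omega]=RXR^{-1},\qquad Re_1=\omega,$$

is well defined. We say that $X$ *has degree $m$* if $|\xi|^mX[\xi/|\xi|]$ is a polynomial. Degree $m$ implies degree $m+2$. Degrees add under composition and tensor products, and adjoints preserve them.

The axial maps $T_p\to T_q$ are spanned by *patterns*. A pattern places Kronecker deltas on some pairs of the $p+q$ indices and $e_1$ on the rest. This is the lemma behind the completeness theorem of [1], and is a form of the first fundamental theorem for $O(d-1)$ [14, §5.3]. A pattern with $m$ factors $e_1$ has degree $m$, where $m\le p+q$ and $m\equiv p+q$.

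Let $\mathcal E_\rho$ be the class of entire matrix functions of one variable bounded by $C(1+|s|)^Ne^{\rho|\operatorname{Im}s|}$ for some $C,N$. By the Paley–Wiener–Schwartz theorem, the same bound on $\mathbb C^d$ characterizes the symbols of complex kernels of radius $\rho$.

**Lemma A.1.** *Let $K$ be a moment kernel on $V$, and let $W$ be a representation of $O(d)$. Suppose that $Q(s)=\sum_jQ_js^j$ lies in $\mathcal E_\rho$, that each $Q_j:V\to W$ is axial of degree $j$, and that $Q(s)^*Q(s)=\hat K(se_1)$ for real $s$. Then $K$ has a square root that is a moment kernel of radius $\rho$.*

*For $d=2$, it suffices that the hypotheses on $W$ and $Q$ hold for $SO(2)$. For this group every linear map counts as axial.*

**Proof.** The spaces of axial maps of degree $0,2,4,\dots$ form an increasing chain, as do those of degree $1,3,5,\dots$. Choosing bases adapted to the two chains gives a finite sum

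$$Q(s)=\sum_\alpha s^{m_\alpha}\phi_\alpha(s)X_\alpha,$$

where $X_\alpha$ has degree $m_\alpha$ and $\phi_\alpha\in\mathcal E_\rho$ is even. Hence $L(\xi)=Q(|\xi|)[\xi/|\xi|]$ is a sum of polynomials times the entire functions $\phi_\alpha(\sqrt{\xi\cdot\xi})$. On $\mathbb C^d$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. So $L$ is the symbol of a complex equivariant kernel of radius $\rho$, and $L^*L=\hat K$.

In the $SO(2)$ case, fix a reflection $\sigma$ and replace $L(\xi)$ by $2^{-1/2}(L(\xi),L(\sigma\xi)\sigma)$. This has the same square and is $O(2)$-equivariant into the induced representation.

Every representation of $O(d)$ embeds isometrically in a complexified feature space. We therefore obtain $K=(g_1+ig_2)^\dagger*(g_1+ig_2)$ with real moment kernels $g_1,g_2$, where the adjoint now includes conjugation. Taking real parts shows that $(g_1,g_2)$ is a root. ∎

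### A.2 Factoring on the axis

We use the following theorem of Rosenblum and Rovnyak [5, §3]. Let $F$ be an entire square-matrix function of exponential type at most $2\rho$. Suppose that it is positive semidefinite on $\mathbb R$ and that $\int\log^+\|F(s)\|\,(1+s^2)^{-1}ds<\infty$. Then $F=P_0^*P_0$ on $\mathbb R$, for an entire square-matrix function $P_0$ of exponential type at most $\rho$.

If $F\in\mathcal E_{2\rho}$, then $P_0$ has polynomial growth on $\mathbb R$, so $P_0\in\mathcal E_\rho$ by the Phragmén–Lindelöf principle.

Let $H=O(d-1)\times\{\pm I\}$, and write $J$ for the action of $-I$ in any representation. Let $V^-$ be the representation of $H$ obtained from $V$ by reversing the sign of $J$.

**Lemma A.2.** *Let $K$ be a positive moment kernel of radius $2\rho$ on $V$. There are a representation $U$ of $H$, contained in a sum of copies of $V$ and $V^-$, and a function $P\in\mathcal E_\rho$ such that $P(s):V\to U$ commutes with $O(d-1)$ and*

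$$P(-s)=JP(s)J,\qquad P(s)^*P(s)=\hat K(se_1)\quad(s\in\mathbb R).$$

**Proof.** We symmetrize by averaging, as is standard for sums of squares [15]. Factor $\hat K(se_1)=P_0^*P_0$, and define the sign $\epsilon(h)$ by $he_1=\epsilon(h)e_1$. Let $P(s)v$ be the function

$$h\longmapsto P_0(\epsilon(h)s)\,hv$$

on $H$. Give such functions the $L^2$ norm of Haar probability measure, and let $H$ act by right translation. Then $hP(s)=P(\epsilon(h)s)h$, and equivariance of $\hat K$ gives $P^*P=\hat K(se_1)$.

Splitting $P_0$ into even and odd parts shows that the components of these functions are sums of matrix coefficients of $V$ and $V^-$. Take $U$ to be the span of the functions. ∎

## Appendix B. Proof that the multiplier is sufficient

### B.1 Isometries of low degree

An axial map $T_p\to T_q$ has degree $p+q$. Outside dimension three, one isometry removes the dependence on $q$.

**Lemma B.1.** *Let $d\ne3$ and $q\ge0$. There is an axial isometry $\iota_q$ from $T_q$ into a representation of $O(d)$ such that $\iota_qX$ has degree $p$, for every $p$ and every axial map $X:T_p\to T_q$.*

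**Proof.** Decompose $T_q$ orthogonally into irreducible representations of $O(d-1)$. It suffices to treat each summand $U$, in any isomorphic model.

We use Weyl's model [14, §10.2]. Put $N=d-1$. Choose a basis $b_1,\dots,b_N$ of the complexification of $e_1^\perp$ such that $b_i\cdot b_j$ is $1$ when $i+j=N+1$ and $0$ otherwise. Let $\beta_c=b_1\wedge\dots\wedge b_c$. Every irreducible representation of $O(N)$ is isomorphic to the span $U$ of the orbit of a tensor

$$u=\beta_{c_1}\otimes\dots\otimes\beta_{c_w},\qquad N\ge c_1\ge\dots\ge c_w\ge1,\quad c_1+c_2\le N.$$

Here $w=0$ is allowed, and the last condition applies when $w\ge2$. The space $U$ lies in $T_k$, where $k=\sum c_i$. It consists of traceless tensors over $e_1^\perp$ and is invariant under $O(N,\mathbb C)$.

Put $U[Re_1]=RU$. Let $W$ be the space of homogeneous polynomials $\tau:\mathbb R^d\to T_k$ of degree $k$ with $\tau(\omega)\in U[\omega]$ for all $\omega$. It is a representation of $O(d)$ under $(R\tau)(\xi)=R\,\tau(R^{-1}\xi)$, with the $L^2$ norm on the sphere.

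*Step 1: it suffices to show that $W\ne0$.* Evaluation $\operatorname{ev}\tau=\tau(e_1)$ is then a nonzero axial map $W\to T_k$ with image $U$. Since $\operatorname{ev}[\omega]\tau=\tau(\omega)$, it has degree $k$. By Schur's lemma, a multiple of $\operatorname{ev}^*$ is an isometry on $U$.

Let $X:T_p\to U\subset T_k$ be axial, and expand it in patterns. If a pattern places $e_1$ on an output index, or pairs two output indices, its image is orthogonal to $U$. Such a pattern is killed by $\operatorname{ev}^*$. Each remaining pattern pairs all $k$ output indices with input indices, so it has degree $p-k$. Thus $\operatorname{ev}^*X$ has degree $p$.

*Step 2: $d=2$ or $4$.* Let $R_\omega$ be left multiplication by the unit complex number or quaternion $\omega$, with $e_1=1$. It is orthogonal and linear in $\omega$. Hence $\tau(\omega)=R_\omega u$ defines a nonzero element of $W$.

*Step 3: $d\ge5$.* Now $N\ge4$. Put $x=b_2\cdot\omega$ and $y=-b_1\cdot\omega$, and assume for the moment that $(x,y)\ne0$ and $\omega\ne e_1$.

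Choose a map $h$ of determinant one on $\operatorname{span}(b_1,b_2)$ with $hb_1=xb_1+yb_2$. Extend it to an element of $O(N,\mathbb C)$ by the dual action on $\operatorname{span}(b_{N-1},b_N)$ and the identity on the other basis vectors. Then

$$h\beta_1=xb_1+yb_2,\qquad h\beta_{N-1}=\beta_{N-2}\wedge(xb_{N-1}-yb_N),$$

and $h\beta_c=\beta_c$ for all other $c$. The reflection

$$R_\omega=I-\frac{(\omega-e_1)(\omega-e_1)^T}{1-\omega_1}$$

sends $e_1$ to $\omega$. It fixes $h\beta_1$, which pairs to zero with both $e_1$ and $\omega$. Because $R_\omega-I$ has rank one, the action of $R_\omega$ on antisymmetric tensors becomes a polynomial of degree at most two after multiplication by $1-\omega_1$.

Let $l$ be the number of indices $i$ with $c_i\ge2$, and set

$$\tau(\omega)=(1-\omega_1)^l\,R_\omega hu\in U[\omega].$$

This is a nonzero tensor product of $w$ polynomial factors. The factor belonging to $\beta_c$ has degree at most $1$ if $c=1$, at most $3$ if $c=N-1$, and at most $2$ otherwise. Since $N-1\ge3$, its degree is always at most $c$. So $\tau$ has degree at most $k$, and $\tau(\omega)\in U[\omega]$ on the whole sphere by continuity.

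Since $U[-\omega]=U[\omega]$, we may replace $\tau$ by its even or odd part, choosing one that is nonzero on the sphere. If its parity differs from that of $k$, multiply it by $\omega_1$. Homogenizing with powers of $|\xi|^2$ gives a nonzero element of $W$. ∎

**Corollary B.2.** *Let $d\ne3$, $q\ge0$ and $b\in\{0,1\}$. There is an axial isometry $\iota$ on $T_q$, of degree $|q-b|$, such that $\iota X$ has degree $p+b$ for every axial map $X:T_p\to T_q$.*

**Proof.** For $b=0$ take $\iota_q$, whose own degree is found by setting $X=I$. For $b=1$ and $q=0$, take $1\mapsto e_1$.

For $b=1$ and $q\ge1$, take $\iota=I_{T_1}\otimes\iota_{q-1}$, which has degree $q-1$. Moving the first output index of $X$ to the input gives an axial map $X':T_{p+1}\to T_{q-1}$. The components of $(\iota X)[\omega]$ are those of $(\iota_{q-1}X')[\omega]$, so $\iota X$ has degree $p+1$. ∎

### B.2 The origin

Let $K$ be as in Theorem 2.2(1), and take $P$ from Lemma A.2. The matrix $\hat K(0)=P(0)^*P(0)$ commutes with all of $O(d)$. The rule

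$$P(0)v\longmapsto\hat K(0)^{1/2}v$$

embeds $\operatorname{ran}P(0)$ isometrically and $H$-equivariantly in $V$. Embed its orthogonal complement in $U$ into further copies of $V$ and $V^-$.

Separating the output channels now expresses $\hat K(se_1)$ as a finite sum of terms $P(s)^*P(s)$. In each term, $P\in\mathcal E_\rho$ takes values in the axial maps $V\to T_q$ for some $q\le r$, and there is $\varepsilon\in\{0,1\}$ such that:

- $P(-s)=(-1)^\varepsilon JP(s)J$;
- $P(0)$ commutes with $O(d)$, and vanishes if $\varepsilon=1$.

Write $P(s)=\sum_jP_js^j$. The restriction of $P_j$ to a summand $T_p$ of $V$ vanishes unless

$$j\equiv p+q+\varepsilon.\tag{2}$$

### B.3 Completing the proof

Since $-\Delta(g^\dagger*g)=(\nabla g)^\dagger*\nabla g$, we may assume $n=\nu(d,r)$. For each term above, we will find an axial isometry $\iota$ such that $\iota P_j$ has degree $n+j$ for every $j$. Stacking the functions $s^n\iota P(s)$ and applying Lemma A.1 to $(-\Delta)^nK$ then finishes the proof.

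We use one observation repeatedly:

$$\text{degree }m,\text{ with }m\le n+j+1\text{ and }m\equiv n+j,\text{ implies degree }n+j.\tag{3}$$

**The case $d\ne3$.** Here $n=r-1$. Choose $b\in\{0,1\}$ with $b\equiv n+q+\varepsilon$, and take $\iota$ from Corollary B.2.

For $j\ge1$, a nonzero block of $\iota P_j$ has degree $p+b\le n+2$. By (2), $p+b\equiv n+j$, so (3) applies.

For $j=0$ we may assume $\varepsilon=0$. Then $P(0)$ has degree $0$, and $\iota$ has degree $|q-b|$. This is at most $n+1$ and congruent to $n$, so (3) applies again.

**The case $d=3$.** Here $n=2r-2$. If $\varepsilon=0$, take $\iota=I$. Then $P(0)$ has degree $0$. For $j\ge1$, each block of $P_j$ has degree $p+q\le n+2$, so (2) and (3) apply.

If $\varepsilon=1$, then $P(0)=0$. The map

$$\chi:T_1\to T_0\oplus T_2,\qquad\chi v=\Big(v_1,\ \frac{e_1\otimes v-v\otimes e_1}{\sqrt2}\Big),$$

is an axial isometry of degree one. Moreover $\chi e_1=(1,0)$ is invariant under $O(d)$. Take $\iota=\chi\otimes I$ if $q\ge1$, and $\iota:1\mapsto e_1$ if $q=0$.

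Let $X:T_p\to T_q$ be a pattern with $m$ factors $e_1$. If $m<2r$, then $\iota X$ has degree $m+1\le2r$. If $m=2r$, then $p=q=r$ and every index carries $e_1$. In that case $\chi$ absorbs one factor, and $\iota X$ has degree $2r-1$. In both cases the degree is at most $n+2$ and congruent to $p+q+1$, so (2) and (3) apply.

This proves Theorem 2.2(1). Since $\nu(d,1)=0$, it also gives the roots in Theorem 2.1 for $r\le1$. ∎

## Appendix C. Proof that every positive planar kernel has a root

Let $d=2$, and put $\mathcal E=\bigcup_\rho\mathcal E_\rho$.

### C.1 A matrix example

On traceless symmetric matrices, let $E$ be the projection onto the multiples of $e_1e_2^T+e_2e_1^T$. Consider

$$\hat K(se_1)=(1+s^2)(1-s^2)^2E+(1-s^2/2)^2(I-E).$$

The two coefficients agree modulo $s^4$, so $K$ is a differential operator. The argument of §D.3 shows that no differential operator is a root of $K$. However, with the isometry $\iota X=\sqrt2\,Xe_1$, the function

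$$Q(s)=\begin{pmatrix}(1-s^2)E+(1-s^2/2)\cos s\,(I-E)\\[2pt] \iota\big[s(1-s^2)E+(1-s^2/2)\sin s\,(I-E)\big]\end{pmatrix}$$

satisfies Lemma A.1 with $\rho=1$. Indeed, the coefficients of $E$ and $I-E$ agree modulo $s^4$ in the first row and modulo $s^3$ in the second. The pair $(\cos s,\sin s)$ has corrected the Taylor expansion without changing the square. The next lemma supplies such corrections at every order.

### C.2 Unitary corrections

**Lemma C.1.** *Let $J$ be a self-adjoint involution of a finite-dimensional Hermitian space $U$, having both eigenvalues $\pm1$. Let $k\ge1$, and let $Z$ be traceless and skew-Hermitian with $JZJ=(-1)^kZ$. There is $\Theta\in\mathcal E$, unitary on the real line, such that*

$$\Theta(-s)=J\Theta(s)J,\qquad\Theta(s)=I+s^kZ+O(s^{k+1}).$$

**Proof.** Write $\mathfrak{su}(U)=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ commutes with $J$ and $\mathfrak p$ anticommutes with it. The nonzero ideal $\mathfrak p+[\mathfrak p,\mathfrak p]$ is all of the simple algebra $\mathfrak{su}(U)$, so $[\mathfrak p,\mathfrak p]=\mathfrak k$. Bracketing with the traceless part of $iJ$ is invertible on $\mathfrak p$, so $[\mathfrak k,\mathfrak p]=\mathfrak p$.

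For $k=1$ take $\exp(sZ)$. If $\Theta$ realizes $Z$ at order $k$ and $Z'\in\mathfrak p$, then the group commutator of $\Theta$ and $\exp(sZ')$ realizes $[Z,Z']$ at order $k+1$. Products realize sums. Induction on $k$ gives the result, with $\Theta$ a finite product of such exponentials. ∎

### C.3 Induction on the weights

A representation of $SO(2)$ is an orthogonal sum of weight spaces $V_a$, $a\in\mathbb Z$, and $J=(-1)^a$ on $V_a$. A nonzero map $V_a\to W_c$ has degree $j$ exactly when $j-|a-c|$ is even and nonnegative.

Call $Q\in\mathcal E$ *admissible* if each block $V_a\to W_c$ is $s^{|a-c|}$ times an even entire function. This is the degree hypothesis of Lemma A.1. It is preserved by sums, products and the adjoint $Q(\bar s)^*$. The function $\hat K(se_1)$ is admissible, because each homogeneous part of $\hat K$ is an equivariant polynomial.

By Lemmas A.1 and A.2, the planar part of Theorem 2.1 follows from the next statement.

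**Lemma C.2.** *Let $V$ be a representation of $SO(2)$, and let $U$ be a finite-dimensional Hermitian space with a self-adjoint involution $J$. Suppose that $P\in\mathcal E$ takes values in the maps $V\to U$, that $P(-s)=JP(s)J$, and that $P^*P$ is admissible. Then $P^*P=Q^*Q$ for some admissible $Q$.*

**Proof.** We induct on the difference $m$ between the largest and smallest weights of $V$. Let $a$ be the largest weight.

If $m=0$, assign weight $a$ to the eigenspace $J=(-1)^a$ of $U$, and weight $a+1$ to the other eigenspace. Then $P$ itself is admissible.

Let $m\ge1$. Enlarge $U$ if necessary so that $J$ has both eigenvalues. Let $V'$ be the orthogonal complement in $V_a$ of the kernel of $P(0)|_{V_a}$. Put $U'=P(0)V'$, on which $J=(-1)^a$. Write $P=(P',P'')$ according to $U=U'\oplus U'^\perp$. Then $P''(0)$ vanishes on $V_a$.

*Step 1: we may assume $P''|_{V'}=O(s^m)$.* Suppose that $P''|_{V'}=s^kY+O(s^{k+1})$ with $k\ge1$. Define

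$$Z_0=Y\,(P(0)|_{V'})^{-1}:U'\to U'^\perp,$$

and extend it by zero on $U'^\perp$. The parity of $P$ gives $JZ_0J=(-1)^kZ_0$. Apply Lemma C.1 to $Z=Z_0^*-Z_0$, and replace $P$ by $\Theta P$. This cancels the term $s^kY$, while preserving $P(0)$, $P^*P$ and the parity. Finitely many repetitions give the claim.

*Step 2: $P'$ is admissible when $U'$ is given weight $a$.* The rows of $P^*P$ belonging to $V'$ are

$$(P'|_{V'})^*P'+O(s^m).$$

Their restriction to $V_b$ is $O(s^{a-b})$, and $P'|_{V'}$ is invertible at $s=0$. Since $a-b\le m$, it follows that $P'|_{V_b}=O(s^{a-b})$. This block also has parity $(-1)^{a-b}$, as required.

*Step 3: lowering the largest weight.* By Step 2, $P''^*P''=P^*P-P'^*P'$ is admissible. Let $\tilde V$ be $V$ with the weight of $V_a$ changed to $a-1$. Let $D(s):V\to\tilde V$ be multiplication by $s$ on $V_a$ and the identity elsewhere. Then $D$ is admissible.

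Since $P''(0)$ vanishes on $V_a$, we have $P''=\tilde PD$, where $\tilde P\in\mathcal E$ has the parity required for $\tilde V$. In passing from $P''^*P''$ to $\tilde P^*\tilde P$, the blocks between $V_a$ and $V_b$, $b<a$, lose one factor of $s$. This matches the change in their weight difference. The block on $V_a$ remains even and entire, and the other blocks are unchanged. Hence $\tilde P^*\tilde P$ is admissible.

By induction, $\tilde P^*\tilde P=\tilde Q^*\tilde Q$ with $\tilde Q$ admissible. Take $Q=(P',\tilde QD)$. ∎

## Appendix D. Proof of the negative statements

### D.1 From polynomials to smooth kernels

Call a matrix polynomial a *polynomial square* if it equals $L^*L$ on $\mathbb R^d$ for some matrix polynomial $L$.

**Lemma D.1.** *Let $N$ be a real, even, equivariant, positive semidefinite matrix polynomial that is not a polynomial square. Let $\eta\ge0$ be a smooth radial function of radius $\rho$ and integral one, and define*

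$$\hat K_\lambda(\xi)=\hat\eta(\xi)^2N(\lambda\xi).$$

*Then $K_\lambda$ is a smooth positive moment kernel of radius $2\rho$. For each $\rho'$ and all sufficiently large $\lambda$, no kernel $g$ of radius $\rho'$ satisfies*

$$\sup_\xi\|\hat g^*\hat g-\hat K_\lambda\|\le1/\lambda.$$

**Proof.** The first assertion is immediate. Suppose that such kernels $g_\lambda$ exist along a sequence $\lambda\to\infty$, and put $L_\lambda(\xi)=\hat g_\lambda(\xi/\lambda)$. Then $L_\lambda^*L_\lambda\to N$ locally uniformly. If $\deg N\le2D$, we also have $\|L_\lambda(\xi)\|\le C(1+|\xi|)^D$ on $\mathbb R^d$.

Apply the Phragmén–Lindelöf principle to $z\mapsto w^*L_\lambda(z\omega)v$ for unit vectors $v,w$. This gives

$$\|L_\lambda(z\omega)\|\le C'(1+|z|)^De^{\rho'|\operatorname{Im}z|/\lambda},$$

where $C'$ is independent of $\lambda$ and of the number of output channels. Cauchy's estimate on $|z|=\lambda$ bounds the homogeneous part of degree $j$ by $C''\lambda^{D-j}|\xi|^j$. Hence $L_\lambda$ differs from its Taylor polynomial of degree $D$ by $O(1/\lambda)$ on bounded sets.

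So $N$ is a locally uniform limit of polynomial squares $\mu(\xi)^*G_\lambda\,\mu(\xi)$. Here $\mu$ is the column of monomials of degree at most $D$, tensored with the identity, and $G_\lambda\succeq0$ has a fixed size. Integrating the trace over a ball bounds $\operatorname{tr}G_\lambda$. A convergent subsequence of the $G_\lambda$ exhibits $N$ as a polynomial square, a contradiction. ∎

If $N$ is homogeneous, every $K_\lambda$ is a positive multiple of $K_1$. In that case $K_1$ has no root of any radius. The differential operator with symbol $N$ has none either, since convolving such a root with $\eta$ would give a root of $K_1$.

### D.2 The matrix case for $d\ge3$

Put $c=(d-2)/(d-1)>0$. The symbol $N(\xi)$ of (1) has the quadratic form

$$|\xi|^2|S|^2-2|S\xi|^2+c\,|X_0\xi|^2.$$

Take $\xi=e_1$. Let $S^\circ$ be the traceless part of the block of $S$ on $e_1^\perp$, and let $\Pi$ be the projection onto $e_1^\perp$. That block has trace $-S_{11}$, so

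$$|S|^2-2|Se_1|^2=|S^\circ|^2-cS_{11}^2,\qquad|X_0e_1|^2=S_{11}^2+|\Pi Xe_1|^2.$$

The form therefore equals $|S^\circ|^2+c|\Pi Xe_1|^2$. By equivariance, $N$ is positive semidefinite and nonzero. It vanishes on three kinds of matrices:

$$X=\xi y^T,\qquad X=I,\qquad X=yz^T-zy^T\ \text{ with }y,z\perp\xi.$$

Suppose that $N=L^*L$ with $L$ polynomial. Then $L$ is linear in $\xi$, so each row has the form $C_{ijk}\xi^iX^{jk}$ and vanishes on these matrices. The first kind gives $C_{ijk}=-C_{jik}$. The second gives $\sum_jC_{ijj}=0$. Consequently $D_{ijk}=C_{ijk}-C_{ikj}$ satisfies $\sum_iD_{iik}=0$.

For distinct $i,j,k$, the third kind gives $D_{ijk}=0$. Taking $\xi=e_i+e_j$, $y=e_i-e_j$ and $z=e_k$ then gives $D_{iik}=D_{jjk}$, with no summation. Since $D_{kkk}=0$ and the sum over $i$ vanishes, all these components are zero. As $D$ is antisymmetric in its last two indices, $D=0$.

Thus $C$ is antisymmetric in its first two indices and symmetric in its last two, which forces $C=0$. This contradicts $N\ne0$. Since $N$ is homogeneous, §D.1 completes the proof of Theorem 2.1. ∎

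### D.3 Arbitrary rank

**Lemma D.2.** *Let $E$ be a real axial orthogonal projection on $T_r$. There are $\gamma>0$ and a real, even, equivariant, positive semidefinite matrix polynomial $M$ with the following property. If $|\xi|^{2n}M=L^*L$ with $L$ polynomial, then the homogeneous part $L_{n+1}$ satisfies*

$$L_{n+1}(\omega)^*L_{n+1}(\omega)=\gamma E[\omega].\tag{4}$$

**Proof.** Let $a(t)=\prod_{j=1}^r(1-jt)$, and let $b(t)$ be the Taylor polynomial of degree $r$ of $a(t)\sqrt{1+\gamma t}$. For small $\gamma>0$, the polynomial $b$ is close to $a$, so it also has $r$ simple positive roots. Moreover $t^r$ divides $(1+\gamma t)a^2-b^2$. With $t=|\xi|^2$ and $\omega=\xi/|\xi|$, put

$$M(\xi)=(1+\gamma t)\,a(t)^2E[\omega]+b(t)^2\big(I-E[\omega]\big).$$

Since $E$ has degree $2r$, this is a real even polynomial. It is equivariant and positive semidefinite.

Suppose that $|\xi|^{2n}M=L^*L$, and fix $\omega$. If $E[\omega]v=0$, then for real $s$

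$$|L(s\omega)v|=|s^nb(s^2)|\,|v|.$$

All zeros of $s^nb(s^2)$ are real, so this polynomial divides $L(s\omega)v$. The quotient has constant norm and is therefore constant. Hence the coefficient of $s^{n+1}$ vanishes.

If $E[\omega]v=v$, the same argument shows that $s^na(s^2)$ divides $L(s\omega)v$. The quotient has squared norm $(1+\gamma s^2)|v|^2$. It therefore equals $w+sw'$ with $|w'|^2=\gamma|v|^2$, and the coefficient of $s^{n+1}$ is $w'$.

Together, these give $|L_{n+1}(\omega)v|^2=\gamma|E[\omega]v|^2$ for every $v$. ∎

By Lemma D.1 applied to $N=|\xi|^{2n}M$, Theorem 2.2(2) follows once we choose $E$ so that (4) forces $n\ge\nu(d,r)$. The required kernel $K$ then has symbol $\hat\eta(\xi)^2M(\lambda\xi)$, with $\lambda$ large.

Let $\sigma$ be the reflection $I-2e_1e_1^T$ acting on $T_r$, and take $E=(I-\sigma)/2$. By (4), $\sigma[\omega]$ is a polynomial of degree at most $2n+2$ on the sphere. For $\zeta=e_1+ie_2$ and $\omega=e_1\cos\theta+e_2\sin\theta$,

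$$\zeta^{\otimes r}\cdot\sigma[\omega]\,\zeta^{\otimes r}=\big(-2(\zeta\cdot\omega)^2\big)^r=(-2)^re^{2ir\theta}.$$

Hence $n\ge r-1$. This proves Theorem 2.2(2) for $d\ne3$.

### D.4 Dimension three

Let $E$ project onto the span of $(e_2+ie_3)^{\otimes r}$ and $(e_2-ie_3)^{\otimes r}$. This projection is real and axial. The following bound is a form of the known minimality of the Cotton tensor [13]. We include a direct proof.

**Lemma D.3.** *A nonzero homogeneous polynomial $\tau:\mathbb R^3\to T_r$ with $\tau(\omega)\in\operatorname{ran}E[\omega]$ for all $\omega$ has degree at least $2r-1$.*

**Proof.** Such polynomials of a given degree form a representation of $SO(3)$. Take an irreducible summand $W$, of dimension $2\ell+1$. Evaluation at $e_1$ is nonzero on $W$ and commutes with rotations about $e_1$. Its target has weights $\pm r$, so $\ell\ge r$.

Identify $W$ with the symmetric traceless tensors of rank $\ell$, and let $\tau$ correspond to $\zeta^{\otimes\ell}$, where $\zeta=e_1+ie_2$. This vector has a nonzero component in every weight space for rotations about $e_1$. Indeed, in the model $\operatorname{Sym}^{2\ell}\mathbb C^2$ adapted to that axis, it is the $2\ell$-th power of a spinor with two nonzero coordinates. Its rotations about $e_1$ therefore span $W$, and so

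$$\tau(e_1)=\alpha(e_2+ie_3)^{\otimes r}+\beta(e_2-ie_3)^{\otimes r}\ne0.$$

Let $R_\theta$ be the rotation by $\theta$ about $e_3$. Since $R_\theta\zeta=e^{-i\theta}\zeta$, we have $\tau(R_\theta e_1)=e^{i\ell\theta}R_\theta\,\tau(e_1)$. Thus

$$\zeta^{\otimes r}\cdot\tau(R_\theta e_1)=i^r(\alpha+\beta)\,e^{i(\ell+r)\theta},$$

$$(\zeta^{\otimes(r-1)}\otimes e_3)\cdot\tau(R_\theta e_1)=i^r(\alpha-\beta)\,e^{i(\ell+r-1)\theta}.$$

At least one of these is nonzero. Hence the degree is at least $\ell+r-1\ge2r-1$. ∎

If (4) holds for this $E$, then the columns of $L_{n+1}^*$ take values in $\operatorname{ran}E[\omega]$ and are not all zero. Lemma D.3 gives $n+1\ge2r-1$, that is, $n\ge2r-2$. This completes the proof of Theorem 2.2. ∎

Finally, the same lemma shows that the homogeneous polynomial $|\xi|^{2n+2r}E[\xi/|\xi|]$ is a polynomial square only if $n+r\ge2r-1$. By §D.1, at least $r-1$ Laplacians are therefore needed in 3D even when the radius of the root is unrestricted.
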